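# Gradient Flow Selects the Teacher Subspace in Two-Layer Networks at Every Width and Initialization Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels depend on a few input directions, trained networks tend to ignore the others. This is usually explained by weight decay or a small initialization. We show that, for bias-free two-layer networks and Gaussian inputs of any covariance, it is a property of the unregularized population loss. The teacher is any two-layer ReLU network, and the student has any width and output weights of either sign. For absolute-value students, every stationary point with nonzero hidden weights that depends on an irrelevant direction is a strict saddle. The same holds for ReLU students when the teacher is single-index or has a generic linear part; otherwise at most one irrelevant direction survives. We also prove that gradient flow on absolute-value networks stays bounded. It therefore converges to a function of the teacher subspace from almost every initialization in which the hidden weights dominate the output weights, at any scale. For ReLU students, the landscape result applies to almost every bounded trajectory. For a linear teacher we need no boundedness assumption: almost every run that ever falls below half the loss of the zero predictor converges to zero loss.

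## 1 Introduction

A basic task of feature learning is to find the input directions on which the labels depend. Most guarantees rely on a mechanism that suppresses the remaining directions. Weight decay shrinks them (Mousavi-Hosseini et al., 2023; Tsikouras et al., 2026a), and a small initialization makes them negligible from the start (Tinaz et al., 2026).

In the second line of work, Tsikouras et al. (2026b) prove that SGD aligns every neuron of a ReLU network with a linear teacher, although non-aligned exact fits abound. Their guarantee ends at a finite time. They leave open the convergence of the run, larger initializations, and richer targets. For gradient flow, these three problems lead to one question:

> *With no penalty and no small parameter, does training still discard the directions that the teacher ignores?*

The answer cannot be deduced from a good fit, because the loss has spurious local minima (Safran & Shamir, 2018) and the student may be narrower than the teacher. Stationarity is not enough either, since there are stationary points outside the teacher subspace (Li et al., 2026).

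**Signs change the question.** The closest result is due to Zimmermann et al. (2026), who show that local minima with *non-negative* output weights lie in the teacher subspace. A statement about joint training faces three further obstacles.

1. Output weights take both signs, so neurons can cancel and need not lie in the subspace even at zero loss.
2. The usual saddle-avoidance theorems apply to strict saddles, so a description of local minima does not suffice.
3. Cancelling neurons make the sublevel sets unbounded, even modulo rescaling, so the trajectory may have no limit.

**Informal version of Theorem 1.** Train both layers of an absolute-value network by gradient flow. For every teacher, width and input covariance, almost every run whose hidden weights initially dominate its output weights converges. In the limit, the neurons outside the teacher subspace cancel exactly. Bounded runs of ReLU networks behave in the same way, apart from possibly one direction for exceptional teachers.

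**Why are points outside the subspace unstable?** For each irrelevant direction we exhibit $d$ perturbations whose second derivatives sum to zero. If none lowers the loss to second order, all of them lie in the kernel of the Hessian. This gives equations from which the teacher has disappeared. A Bessel inequality then forces cancellation.

**Why does the flow stay bounded?** Large absolute-value neurons must nearly cancel in clusters, and each cluster produces a sharp feature near a hyperplane. We show that, near stationarity, enlarging such a cluster cannot pay.

**Summary of contributions.**

- *A strict-saddle theorem for signed networks.* We locate the second-order stationary points at every width (Theorem 2).
- *Subspace selection without regularization.* We prove boundedness (Proposition 1) and identify the limit of the flow (Theorem 1).
- *Global convergence for a linear teacher.* Almost surely, the only failure is the collapse of all neurons onto one teacher pole (Theorem 3). With Gaussian initialization and a small initial output, width $O(d)$ avoids it at every hidden-weight scale (Corollary 1).

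## 2 Setup

**Teacher, model, and loss.** Let $X\sim N(0,\Sigma)$ in $\mathbb R^d$, with $d\ge2$ and $\Sigma\succ0$. The teacher is a finite sum $y(x)=\sum_l b_l\,\mathrm{ReLU}(v_l^\top x)$ with arbitrary real $b_l$. Its subspace is $U=\operatorname{span}\{v_l\}\neq\{0\}$. The student and its loss are
$$
f_\Psi(x)=\sum_{j=1}^m a_j\sigma(w_j^\top x),\qquad \sigma(t)=\frac{|t|+\alpha t}{2},\qquad \mathcal L(\Psi)=\tfrac12\mathbb E[R(X)^2],
$$
where $\Psi=((a_j,w_j))_{j\le m}$, $R=f_\Psi-y$, and $\alpha\in\{0,1\}$.

The case $\alpha=1$ is ReLU. The case $\alpha=0$ is the absolute value. Up to an additive constant in the loss, it is also a ReLU network with an optimally fitted linear skip connection (Zhou et al., 2021). A prefactor such as $m^{-1/2}$ only rescales parameters and time.

**The algorithm.** Both layers follow the gradient flow $\dot\Psi=-\nabla\mathcal L(\Psi)$.

**Assumption 1 (Initialization).** $\Psi(0)$ lies in $\Omega_+=\{\Psi:|a_j|<\|w_j\|\text{ for all }j\}$.

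This does not restrict the scale, the directions, or the signs. The flow conserves $\|w_j\|^2-a_j^2$ (Du et al., 2018). Hence it stays in $\Omega=\{\Psi:w_j\ne0\text{ for all }j\}$, where $\mathcal L$ is $C^2$. Output weights may change sign. "Almost every" refers to Lebesgue measure.

A *second-order stationary point* (SOSP) is a point of $\Omega$ with $\nabla\mathcal L=0$ and $\nabla^2\mathcal L\succeq0$. Any other stationary point in $\Omega$ is a *strict saddle*.

**Polar notation and confinement.** Put $u_j=w_j/\|w_j\|$, $c_j=a_j\|w_j\|$, and $V=\sum_jc_ju_j$. Then
$$
f_\Psi(x)=\tfrac\alpha2V^\top x+\tfrac12\sum_jc_j|u_j^\top x|.
$$
We call $\Psi$ *confined* to a subspace $E$ if
$$
\alpha V\in E\qquad\text{and}\qquad\sum_{j:\,u_j=\pm u}c_j=0\quad\text{for every unit }u\notin E.
$$
In that case $f_\Psi(x)$ depends only on the projection of $x$ onto $E$. This adapts the zero-set conditions of Tsikouras et al. (2026b). Their non-aligned exact fits show that cancellation must be allowed.

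A teacher is *regular* at width $m$ if every SOSP of the ReLU student is confined to $U$.

## 3 Gradient Flow Selects the Teacher Subspace

**Theorem 1 (Subspace selection).** For every $d,m,\Sigma,y$ and almost every $\Psi(0)\in\Omega_+$, the following hold.

1. If $\alpha=0$, the flow converges to a point confined to $U$.
2. If $\alpha=1$ and the trajectory is bounded, it converges to a point confined to $U+\mathbb RV$. The limit is confined to $U$ if the teacher is regular.

Theorem 2 shows that single-index teachers and teachers with a generic linear part are regular. The first part of Theorem 1 needs no boundedness assumption because of the following result.

**Proposition 1 (No escape to infinity).** For every $\Psi(0)\in\Omega_+$, the flow exists for all $t\ge0$. It is bounded in each of these cases:

1. $\alpha=0$;
2. $\alpha=1$ and $\liminf_{t\to\infty}\|\mathbb E[R_t(X)X]\|>0$;
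3. $\alpha=1$, the teacher is linear, and $\lim_{t\to\infty}\mathcal L(\Psi(t))>0$.

*Proof.* See Appendix C for Proposition 1 and Appendix D for Theorem 1.

### 3.1 Proof sketch

**Removing the teacher.** Fix $b\perp U$ and let $g=\partial_bf_\Psi$. At a stationary point, the Hessian has zero trace on the perturbations $\delta w_j=(b^\top w_j)v$, $v\in\mathbb R^d$. At an SOSP they are therefore null vectors. Pairing them with the output weights gives
$$
\mathbb E[g(X)\sigma(w_j^\top X)X]=0\qquad\text{for every }j.
$$

**Forcing cancellation.** These equations prescribe the value and gradient, at every neuron, of a potential with kernel $\arcsin t+t\sqrt{1-t^2}$. Only the linear Taylor coefficient of this kernel is positive, so its quadratic form has just $d$ positive directions. The $d$ equations at a single neuron control all of them, whatever the width and the signs.

**Excluding escape.** An unbounded trajectory would produce nearly stationary points at which enlarging the parameters lowers the loss. We split the large neurons into nested clusters and test the gradient against a dilation of each cluster. This gives the opposite sign.

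## 4 Geometry of Stationary Points

**Theorem 2 (Second-order stationary points are confined).** Let $d,m,\Sigma,y$ be arbitrary.

1. If $\alpha=0$, every SOSP is confined to $U$.
2. If $\alpha=1$, every SOSP is confined to $U+\mathbb RV$. It is confined to $U$ under any one of these conditions:
   - (a) its hidden weights do not lie in a common open half-space;
   - (b) it is a local minimum;
   - (c) $\dim U=1$.
3. For every nonzero $\theta\in U$, the teacher $y(x)+s\,\theta^\top x$ is regular at width $m$ for all but finitely many $s\in\mathbb R$.

*Proof.* See Appendix B.

In particular, no local minimum in $\Omega$ uses an irrelevant direction, for either activation. Irrelevant coordinates can add saddles and cancelling neurons, but they cannot make a locally optimal predictor depend on them.

The proofs of parts 1 and 2 use only that $y$ is Lipschitz, positively homogeneous, and invariant along $U^\perp$. These parts therefore also cover bias-free ReLU teachers of any depth.

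## 5 Global Convergence for a Linear Teacher

Now let $\alpha=1$ and $y(x)=\beta\theta_\star^\top x$, with $\beta>0$ and $\|\theta_\star\|=1$. Call $\Psi$ *collapsed* if, for some $s\in\{\pm1\}$, every $u_j$ equals $s\theta_\star$ and $f_\Psi=s\,\sigma(sy)$. A collapsed network fits the teacher on one half-space and vanishes on the other. Its loss is $\mathbb E[y^2]/4$, half that of the zero predictor.

**Theorem 3 (Fit or collapse).** For every $d,m,\Sigma$, each SOSP is an exact fit or is collapsed. For almost every $\Psi(0)\in\Omega_+$, either $\mathcal L(\Psi(t))\to0$ or the flow converges to a collapsed point. In particular, for almost every initialization,
$$
\mathcal L(\Psi(t))<\tfrac14\mathbb E[y^2]\ \text{ for some }t\quad\Longrightarrow\quad\mathcal L(\Psi(t))\to0.
$$
The constant $1/4$ cannot be increased.

**Corollary 1 (Random initialization).** There are universal $C,c>0$ such that the following holds. Let $\Sigma=I_d$ and $0<\delta<1$. Draw independently $w_j(0)\sim N(0,\rho_w^2I_d)$ and $a_j(0)\sim N(0,\rho_a^2)$, with $0<\rho_a\le\rho_w$. Suppose
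$$
m\ge Cd/\delta,\qquad md\rho_a^2\rho_w^2\le c\delta\beta^2.
$$
Then $\mathcal L(\Psi(t))\to0$ with probability at least $1-\delta-m(1+\rho_w^2/\rho_a^2)^{-d/2}$.

*Proof.* See Appendices D and E.

The second condition only asks that the initial output be a small multiple of the teacher in norm. The hidden weights may be arbitrarily small or arbitrarily large.

## 6 Conclusion and limitations

In this model, subspace selection needs neither weight decay nor a small initialization. It follows from the instability of stationary points that use irrelevant directions.

Two gaps remain for ReLU students with nonlinear teachers. We do not exclude unbounded trajectories along which $\liminf_t\|\mathbb E[R_tX]\|=0$. We also do not know whether irregular teachers exist. All guarantees concern population gradient flow and are asymptotic. Rates, finite samples, biases, and initializations outside $\Omega_+$ are not covered.

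## A Related work

**Subspace recovery with a penalty.** Mousavi-Hosseini et al. (2023) use sufficiently strong weight decay. Tsikouras et al. (2026a) allow any positive weight decay at SOSPs, by using Stein's identity to relate the weight gradient to the bias Hessian. Both cover more targets than we do. Lemma B.1 is a counterpart of that identity in which homogeneity replaces the biases.

**Unregularized landscapes.** Tian (2017) studies stationary points outside the teacher subspace. Li et al. (2026) prove that they are strict saddles for two student neurons with unit output weights and two unit teacher neurons at an angle of at most $\pi/2$. Zimmermann et al. (2026) treat all widths, for local minima with non-negative output weights. A Hessian trace computation also enters their argument, and we claim no priority for that step. Our new ingredient is Lemma B.3, which allows both signs and needs only second-order information.

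**Linear teachers.** Tinaz et al. (2026) classify stationary points and prove convergence at width two. Tsikouras et al. (2026b) treat every width up to a finite time. Both use small initializations, and both give finite-sample guarantees, which we do not. The reference trajectory in Appendix E uses the reduction of symmetric ReLU networks to linear dynamics (Hajjar & Chizat, 2023).

**Boundedness.** Convergence theorems for signed networks often assume a bounded trajectory. An example is the loss-threshold theorem of Jentzen & Riekert (2021) for univariate affine targets. Dereich et al. (2024) prove that minimizers exist by showing that discontinuous limits of networks are suboptimal. Appendix C is related in spirit, but must control the gradient near such limits.

## B Second-order stationary points

### B.1 Preliminaries

"Definable" means globally subanalytic. We use four standard facts.

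- **(E1)** Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definable families of nonempty sets admit definable selections. A definable function of one variable is piecewise $C^1$ and has a convergent Puiseux expansion at $0^+$ (van den Dries & Miller, 1996).
- **(E2)** A $C^1$ definable function satisfies the Łojasiewicz inequality. Its gradient trajectories converge if they stay in a compact subset of its domain (Kurdyka, 1998).
- **(E3)** For a $C^1$ self-map of an open set with everywhere invertible derivative, the orbits converging to fixed points with an eigenvalue of modulus greater than one start in a null set (Lee et al., 2019).
- **(E4)** Let $X$ be standard Gaussian. There is $N=N(d)\ge3$ such that every even $\varphi\in C^N(\mathbb S^{d-1})$ has the form $\varphi(u)=\mathbb E[F(X)|u^\top X|]$, with $\|F\|_2\le C_d\|\varphi\|_{C^N}$. Indeed, the multipliers of $|t|$ on even spherical harmonics of degree $l$ are nonzero and of order $(1+l)^{-(d+2)/2}$ (Bach, 2017, Appendix D).

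The substitution $w_j\mapsto\Sigma^{1/2}w_j$, $U\mapsto\Sigma^{1/2}U$ whitens the input. It preserves SOSPs, local minima, half-spaces and confinement. In this appendix we therefore take $\Sigma=I_d$.

With $\psi=\angle(v,w)$, the pair kernel (Cho & Saul, 2009) is
$$
K(v,w):=\mathbb E[\sigma(v^\top X)\sigma(w^\top X)]=\frac{1+\alpha^2}{4}v^\top w+\frac{\|v\|\|w\|}{2\pi}(\sin\psi-\psi\cos\psi).\tag{B.1}
$$
Differentiating gives, for unit $u,v$ and $t=u^\top v$,
$$
\mathbb E[\sigma'(u^\top X)\sigma(v^\top X)X]=\frac1{2\pi}\Big[\big(\arcsin t+\tfrac{\alpha^2\pi}2\big)v+\sqrt{1-t^2}\,u\Big].\tag{B.2}
$$
For nonzero arguments, the only singularities of (B.1) are of type $\psi^3$ and $(\pi-\psi)^3$. Thus $\mathcal L$ is $C^2$ and definable on $\Omega$.

Hold $R$ fixed and define
$$
\Phi(w)=\mathbb E[R\,\sigma(w^\top X)],\qquad \langle F\rangle_w=\frac{\mathbb E[F(X)\mid w^\top X=0]}{\sqrt{2\pi}\,\|w\|}.
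$$
Then $\partial_{a_j}\mathcal L=\Phi(w_j)$ and $\nabla_{w_j}\mathcal L=a_j\nabla\Phi(w_j)$, where $\nabla\Phi(w)=\mathbb E[R\,\sigma'(w^\top X)X]$. For a perturbation $n=(n_j)_j$ of the hidden weights,
$$
\nabla^2\mathcal L[n,n]=\mathbb E\Big(\sum_ja_j\sigma'(w_j^\top X)\,n_j^\top X\Big)^2+\sum_ja_j\big\langle R\,(n_j^\top X)^2\big\rangle_{w_j}.\tag{B.3}
$$

### B.2 Removing the teacher

Fix a unit vector $b\perp U$ and put
$$
\gamma_j=a_j\,b^\top w_j,\qquad\Gamma=\sum_j\gamma_j=b^\top V,\qquad g(x)=\sum_j\gamma_j\sigma'(u_j^\top x).
$$
Since $\partial_by=0$, we have $g=\partial_bR$. Let $n^v$ be the perturbation $\delta a_j=0$, $\delta w_j=(b^\top w_j)v$.

**Lemma B.1 (Trace identity).** At every point of $\Omega$, for every orthonormal basis $(e_k)$,
$$
\sum_{k=1}^d\nabla^2\mathcal L[n^{e_k},n^{e_k}]=d\,\langle\nabla\mathcal L,n^b\rangle.
$$

*Proof.* By (B.3), the left side equals
$$
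\mathbb E[g^2\|X\|^2]+\sum_ja_j(b^\top w_j)^2\langle R\|X\|^2\rangle_{w_j}.
$$
If $F$ is positively $p$-homogeneous and $Z$ is standard Gaussian in dimension $k$, then $\mathbb E[F(Z)\|Z\|^2]=(k+p)\mathbb EF(Z)$. Apply this with $(k,p)=(d,0)$ and $(k,p)=(d-1,1)$. The display becomes
$$
d\Big(\mathbb Eg^2+\sum_ja_j(b^\top w_j)^2\langle R\rangle_{w_j}\Big).
$$
Gaussian integration by parts gives
$$
b^\top\nabla\Phi(w_j)=\mathbb E[g\,\sigma'(w_j^\top X)]+(b^\top w_j)\langle R\rangle_{w_j}.
$$
Multiplying by $\gamma_j$ and summing identifies the bracket with $\langle\nabla\mathcal L,n^b\rangle$. ∎

Define
$$
\kappa(t)=\arcsin t+t\sqrt{1-t^2},\qquad Q(u)=\sum_i\gamma_i\kappa(u^\top u_i),\qquad\lambda=-\tfrac{\alpha^2\pi}{2}\Gamma.
$$

**Lemma B.2 (Teacher-free equations).** At an SOSP, for every $j$, we have $\nabla\Phi(w_j)=0$ and
$$
Q(u_j)=\lambda,\qquad\nabla_{\mathbb S}Q(u_j)=0,\tag{B.4}
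$$
where $\nabla_{\mathbb S}$ is the spherical gradient.

*Proof.* If $a_j\ne0$, stationarity gives $\nabla\Phi(w_j)=0$. If $a_j=0$, the $(w_j,w_j)$ block of the Hessian vanishes. Positive semidefiniteness then forces the $(a_j,w_j)$ block to vanish, and that block is $\nabla\Phi(w_j)$.

By Lemma B.1, the non-negative numbers $\nabla^2\mathcal L[n^{e_k},n^{e_k}]$ sum to zero. Hence every $n^v$ lies in the kernel of the Hessian. Differentiating $\partial_{a_j}\mathcal L$ along $n^v$ gives
$$
0=\mathbb E[g\,(v^\top X)\sigma(w_j^\top X)]+(b^\top w_j)\,v^\top\nabla\Phi(w_j).
$$
Thus $\mathbb E[g\,\sigma(u_j^\top X)X]=0$. Expand this with (B.2). The component along $u_j$ gives the first equation in (B.4). The orthogonal component gives the second, since $\kappa'(t)=2\sqrt{1-t^2}$. ∎

### B.3 Forcing cancellation

**Lemma B.3 (Rigidity).** Suppose (B.4) holds for every $j$.

1. If $\alpha\Gamma=0$, the measure $\gamma=\sum_j\gamma_j\delta_{u_j}$ is invariant under $u\mapsto-u$.
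2. If $\alpha\Gamma\neq0$, all the $u_j$ lie in an open hemisphere.

*Proof.* Integrating the binomial series for $\kappa'$ gives
$$
\kappa(t)=2t-\sum_{k=3,5,\dots}q_kt^k,\qquad q_k>0.
$$
From $\kappa(1)=\pi/2$ and $\kappa'(1)=0$ we get $\sum_kq_k=2-\pi/2$ and $\sum_kkq_k=2$.

In the Hilbert direct sum of the tensor spaces, set $\chi(u)=(\sqrt{q_k}\,u^{\otimes k})_k$. Put $T=\sum_i\gamma_i\chi(u_i)$ and $\mu=\sum_i\gamma_iu_i$. Then
$$
Q(u)=2\mu^\top u-\langle T,\chi(u)\rangle.
$$
Summing $\gamma_jQ(u_j)=\gamma_j\lambda$ yields
$$
\|T\|^2=2\|\mu\|^2-\lambda\Gamma.\tag{B.5}
$$

Fix $j$, write $p_j=\mu^\top u_j$, and let $v$ range over an orthonormal basis of $u_j^\perp$. The vectors $\chi(u_j)$ and $\partial_v\chi(u_j)$ are mutually orthogonal, with squared norms $2-\pi/2$ and $2$. By (B.4), their inner products with $T$ are $2p_j-\lambda$ and $2\mu^\top v$. Bessel's inequality gives
$$
\|T\|^2\ge\frac{(2p_j-\lambda)^2}{2-\pi/2}+2(\|\mu\|^2-p_j^2).
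$$
When we insert (B.5), the terms in $\|\mu\|^2$ cancel:
$$
(2p_j-\lambda)^2\le(2-\tfrac\pi2)(2p_j^2-\lambda\Gamma).\tag{B.6}
$$

If $\alpha\Gamma=0$, then $\lambda=0$, and (B.6) forces $p_j=0$ for every $j$. Hence $\|\mu\|^2=\sum_j\gamma_jp_j=0$, and (B.5) gives $T=0$. All odd moments of $\gamma$ vanish, so $\gamma$ is even.

Otherwise $\alpha=1$. Rescale $\gamma$ so that $\Gamma=1$ and $\lambda=-\pi/2$. For $p_j\ge0$, the left side of (B.6) is at least $4p_j^2+\pi^2/4$, which exceeds the right side. Hence $\mu^\top u_j<0$ for every $j$. ∎

### B.4 Proof of Theorem 2

**Confinement to $E=U+\mathbb R\,\alpha V$.** Given a unit $u\notin E$, choose a unit $b\perp E$ with $b^\top u\ne0$. Then $\alpha\Gamma=0$, so Lemma B.3 gives
$$
0=\gamma(\{u\})-\gamma(\{-u\})=(b^\top u)\sum_{j:\,u_j=\pm u}c_j.
$$
This proves part 1 and the first claim of part 2.

For the remaining claims, let $\alpha=1$ and suppose $V\notin U$. Choose a unit $b\perp U$ with $\Gamma=b^\top V\ne0$. We derive a contradiction in each case.

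**Part 2(a).** Lemma B.3 places all hidden weights in an open half-space.

**Part 2(b).** Put $F(v)=\mathcal L(\Psi+n^v)$ for $1+b^\top v>0$. At $\Psi+n^v$, each $b^\top w_j$ is multiplied by $1+b^\top v$. Lemma B.1 therefore gives
$$
(1+b^\top v)\,\Delta F=d\,\partial_bF.
$$
This equation is elliptic, and $F$ has a local minimum at $0$. By the strong maximum principle, $F$ is constant near $0$. Thus $\Psi+n^{sb}$ is also a local minimum for small $s$.

Let $u_j(s)$ be its hidden directions. Apply Lemma B.2 there and sum the first equation of (B.4) against $\gamma_j$:
$$
\sum_{i,j}\gamma_i\gamma_j\Big(\frac\pi2+\kappa\big(u_i(s)^\top u_j(s)\big)\Big)=0.
$$
The map $w\mapsto w+s(b^\top w)b$ is invertible for $s>-1$. Each cosine is therefore either identically $\pm1$ or always in $(-1,1)$. So the sum is analytic in $s$ and vanishes for all $s>-1$.

As $s\to\infty$, we have $u_j(s)\to\operatorname{sign}(b^\top w_j)b$ whenever $\gamma_j\neq0$. Hence $\pi(\Gamma_+^2+\Gamma_-^2)=0$, where $\Gamma_\pm$ sums $\gamma_j$ over $\pm b^\top w_j>0$. This contradicts $\Gamma\ne0$.

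**Part 2(c).** Now $E$ is a plane. All $u_j$ lie in an open hemisphere, so confinement to $E$ shows that $\gamma$ is supported on an open half-circle of $E$. Merge equal directions. Let the support have angles $\phi_1<\dots<\phi_k$ and nonzero weights $\bar\gamma_i$.

If $k=1$, (B.4) reads $\pi\Gamma/2=-\pi\Gamma/2$, which is false. If $k\ge2$, then along the circle
$$
Q'(\phi)=-2\sum_i\bar\gamma_i\sin(\phi-\phi_i)\,|\sin(\phi-\phi_i)|.
$$
On each $[\phi_i,\phi_{i+1}]$, this is a quadratic form in $(\cos\phi,\sin\phi)$. By (B.4) and Rolle's theorem, it vanishes at both endpoints and at an interior point. It therefore vanishes identically.

Comparing the forms on adjacent intervals gives $\bar\gamma_i=0$ at any interior support point, so $k=2$. But then $\bar\gamma_1\sin^2(\phi-\phi_1)\equiv\bar\gamma_2\sin^2(\phi-\phi_2)$, which is impossible.

**Part 3.** The loss for the perturbed teacher is $\mathcal L_s=\mathcal L-\frac s2\theta^\top V$, up to a term independent of $\Psi$. The set of $s$ admitting an SOSP with $V\notin U$ is definable. If it were infinite, (E1) would give a $C^1$ curve $\Psi(s)$ of such points on an interval. Differentiating stationarity gives
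$$
\nabla^2\mathcal L_s\,\Psi'(s)=\tfrac12\nabla(\theta^\top V).
$$
Pair this with the Hessian null vector $n^\theta$. We obtain $0=\frac12\|\theta\|^2\,b^\top V$, a contradiction. ∎

## C No escape to infinity

This appendix proves Proposition 1. Homogeneity gives
$$
\langle\nabla\mathcal L,\Psi\rangle=2\,\mathbb E[Rf_\Psi]=2\sum_jc_j\Phi(u_j).
$$
Hence $\frac d{dt}\|\Psi\|^2=-4\mathbb E[Rf_\Psi]\le\mathbb E[y^2]$. Together with the conservation law, this gives global existence. Suppose from now on that the trajectory is unbounded, and let $\mathcal L_\infty$ be its limiting loss.

### C.1 Reduction to nearly stationary points

Let $\mathcal M$ be the set on which each $\|w_j\|^2-a_j^2$ has its initial value. In case 2, intersect it with $\{\|\mathbb E[RX]\|\ge c\}$, with $c>0$ small enough that the trajectory eventually stays there. For small $\ell>0$, define
$$
\omega(\ell)=\inf\big\{(1+\|\Psi\|)\|\nabla\mathcal L(\Psi)\|:\Psi\in\mathcal M,\ \mathcal L(\Psi)=\mathcal L_\infty+\ell\big\}.
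$$
If $\omega(\ell)\ge c\ell^p$ for some $p<1$, then for large $t$,
$$
\frac d{dt}\log(1+\|\Psi\|)\le\frac{-\dot{\mathcal L}}{c(\mathcal L-\mathcal L_\infty)^p}.
$$
The right side is integrable, so the trajectory would be bounded. By (E1), we therefore have $\omega(\ell)=O(\ell)$.

Choose a definable curve $\Psi(\ell)\in\mathcal M$ with loss $\mathcal L_\infty+\ell$ and $(1+\|\Psi\|)\|\nabla\mathcal L\|=O(\ell)$. Differentiating its loss gives $\ell=\langle\nabla\mathcal L,\ell\Psi'(\ell)\rangle$.

If the curve were bounded, its Puiseux expansion would give $\ell\Psi'\to0$, and hence $\ell=o(\ell)$. So $\|\Psi\|\asymp\ell^{-q}$ for some $q>0$, and $\ell\Psi'=-q\Psi+o(\|\Psi\|)$. After whitening, we obtain a sequence with $\ell\to0$, bounded loss, and
$$
\|\Psi\|\to\infty,\quad\|w_j\|\asymp1+|a_j|,\quad\|\Psi\|\|\nabla\mathcal L\|=O(\ell),\quad\sum_jc_j\Phi(u_j)\le-c\ell.\tag{C.1}
$$
We will contradict the last inequality. Asymptotic notation refers to this sequence, constants may depend on the fixed problem, and we pass to subsequences freely.

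Assume each $u_j$ converges. Call $j$ *heavy* if $|a_j|\to\infty$, and *light* if $a_j$ is bounded. Light neurons satisfy $c_j\Phi(u_j)=a_j\partial_{a_j}\mathcal L=o(\ell)$. Heavy neurons satisfy
$$
\|\nabla\Phi(u_j)\|=o(\ell),\qquad|c_j|\,\|\nabla\Phi(u_j)\|=O(\ell).\tag{C.2}
$$

**We may assume that no two heavy neurons have antipodal limits.** For $\alpha=0$, arrange this by changing the signs of some $w_j$. For $\alpha=1$, note that
$$
\nabla\Phi(u)+\nabla\Phi(-u)=\mathbb E[RX],\qquad\|\nabla\Phi(u)-\nabla\Phi(v)\|\le C\|R\|_2\|u-v\|^{1/2}.
$$
An antipodal pair would thus give $\mathbb E[RX]\to0$. Case 2 excludes this. In case 3 it would give $2\mathcal L=\mathbb E[Rf_\Psi]-\mathbb E[Ry]\to0$, contrary to $\mathcal L_\infty>0$.

### C.2 Estimates for one cluster

For a set $B$ of heavy neurons, let $f_B$ be their total output, $V_B=\sum_{j\in B}c_ju_j$, and $h_B$ the diameter of their directions. Given scales $0<r\le1$ along the sequence, call $B$ *$r$-tame* if, for all smooth $\varphi$ on $\mathbb R^d$,
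$$
\Big|\sum_{j\in B}c_j\varphi(u_j)\Big|\le C\max_{0\le k\le N}r^k\|\nabla^k\varphi\|_\infty.
$$
Here $N$ is as in (E4). Tameness implies $V_B=O(1)$.

Suppose $0<h=h_B\to0$, and choose a center $i\in B$. Write $z=u_i^\top x$ and $\bar x=x-zu_i$. For $j\in B$, write
$$
c_ju_j=m_j(u_i+\xi_j),\qquad\xi_j\perp u_i,\qquad\|\xi_j\|\le2h.
$$
Put $M=\sum_jm_j$ and $D=\sum_jm_j\xi_j$, so that $V_B=Mu_i+D$. Define
$$
\nu_i(x)=f_B(x)-\sigma'(z)V_B^\top x,\qquad P_i=\mathbb E\nu_i^2,
$$
$$
\Lambda(\varphi)=\sum_{j\in B}m_j\big[\varphi(\xi_j)-\varphi(0)-\xi_j^\top\nabla\varphi(0)\big].
$$
The function $\nu_i$ vanishes outside the wedge $\{|z|\le2h\|\bar x\|\}$. For $\varphi_F(\xi)=\mathbb E[F\,\sigma(z+\xi^\top\bar x)]$, we have $\Lambda(\varphi_F)=\mathbb E[F\nu_i]$.

**Lemma C.1 (Duality).** For smooth $\varphi$,
$$
|\Lambda(\varphi)|\le Ch^{-3/2}\sqrt{P_i}\ \max_{2\le k\le N}h^k\sup_{\|\xi\|\le4h}\|\nabla^k\varphi(\xi)\|.
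$$

*Proof.* Let $\tilde\nu$ be built like $\nu_i$ from the same $m_j$ and the points $\xi_j/h$. Then $\nu_i(z,\bar x)=h\tilde\nu(z/h,\bar x)$. Since $h\le1$, a change of variables gives $P_i\ge h^3\mathbb E\tilde\nu^2$.

The functional $\Lambda$ annihilates affine functions, so assume $\varphi(0)=0$ and $\nabla\varphi(0)=0$. The $C^N$ norm of $\xi\mapsto\varphi(h\xi)$ on $\{\|\xi\|\le4\}$ is then at most $CH$, where $H$ is the maximum in the statement.

Cut this function off smoothly without changing it on $\{\|\xi\|\le2\}$. Extend it from the affine plane $u_i+u_i^\perp$ to an even, positively homogeneous function. By (E4), it agrees on $\{\|\xi\|\le2\}$, up to an affine function, with some $\varphi_F$ satisfying $\|F\|_2\le CH$. Hence $|\Lambda(\varphi)|=|\mathbb E[F\tilde\nu]|\le CHh^{-3/2}\sqrt{P_i}$. ∎

**Lemma C.2 (Passing to a finer scale).** If $V_B=O(1)$ and $P_i=O(h^3)$ for every $i\in B$, then $B$ is $h$-tame.

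*Proof.* Choose $i,j\in B$ with $\|u_i-u_j\|=h$, and center at $i$. The difference $\nu_i-\nu_j$ equals $\pm(Mz+D^\top\bar x)$ where $z$ lies between $0$ and $-\xi_j^\top\bar x$. It vanishes elsewhere.

On this region, $Mz$ has $L^2$ norm $O(h^{3/2})$, while $D^\top\bar x$ has norm at least $c\sqrt h\,\|D\|$. Since $\|\nu_i-\nu_j\|_2=O(h^{3/2})$, we get $D=O(h)$.

For a test function $\varphi$, set $\hat\varphi(\xi)=\|u_i+\xi\|\,\varphi\big((u_i+\xi)/\|u_i+\xi\|\big)$. Then
$$
\sum_{j\in B}c_j\varphi(u_j)=\Lambda(\hat\varphi)+M\hat\varphi(0)+D^\top\nabla\hat\varphi(0).
$$
Lemma C.1 completes the proof. ∎

### C.3 The hierarchy of clusters

Group the heavy neurons by their limiting directions. The function $\sum_{j\text{ heavy}}c_j|u_j^\top x|$ is bounded in $L^2$, because the even part of $f_\Psi$ and the light neurons are bounded. By (E4), the heavy measure $\sum_jc_j\delta_{u_j}$ is bounded on even $C^N$ test functions. No limits are antipodal, so a cutoff followed by even extension isolates each group. Each group is therefore $1$-tame.

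We now refine the groups. Suppose $B$ is $r$-tame and $h_B=o(r)$. Call $B$ *terminal* if $h_B=0$ or if $P_i/h_B^3\to\infty$ for some $i\in B$.

Otherwise, along a subsequence, Lemma C.2 shows that $B$ is $h_B$-tame. Split it into classes under the relation $\|u_i-u_j\|=o(h_B)$. There are at least two classes, and their mutual distances are of order $h_B$. Cutoffs at scale $h_B$ show that each class is $h_B$-tame. Repeat the procedure on each class.

This ends with a partition of the heavy neurons into terminal clusters. For a terminal cluster $B$, the other heavy neurons are partitioned into the siblings of $B$ and the siblings of its ancestors. Each such set $A$ has a scale $r$ for which
$$
A\text{ is }r\text{-tame},\qquad h_A,h_B=o(r),\qquad\operatorname{dist}(A,B)\asymp r.\tag{C.3}
$$

**Lemma C.3 (Growth does not pay).** Every terminal cluster satisfies $\sum_{j\in B}c_j\Phi(u_j)\ge-o(\ell)$.

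*Proof.* If $h_B=0$, the sum equals $V_B^\top\nabla\Phi(u_i)=o(\ell)$ by (C.2). Otherwise, choose a center with $P:=P_i\gg h^3$ and write $\nu=\nu_i$. The function $z\nu$ is locally Lipschitz. Direct differentiation gives
$$
Z:=\partial_z(z\nu)=2f_B-\sum_{j\in B}m_j\sigma'(u_j^\top x)\,\xi_j^\top x-\sigma'(z)(2Mu_i+D)^\top x.
$$
Since $M,D=O(1)$ and $\xi_j\to0$, (C.2) gives
$$
\mathbb E[RZ]=2\sum_{j\in B}c_j\Phi(u_j)+o(\ell).\tag{C.4}
$$
It remains to show $\mathbb E[RZ]\ge0$. Decompose $R=\nu+F+\sum_Af_A$, with $A$ as in (C.3) and
$$
F=\sigma'(z)V_B^\top x+f_{\rm light}-y.
$$

**Step 1 (the cluster itself).** Integrate by parts in $z$ on each side of $z=0$. The factor $z$ removes the boundary terms, so
$$
\mathbb E[\nu Z]=\mathbb E\nu^2+\tfrac12\mathbb E[z\,\partial_z(\nu^2)]=\tfrac12\mathbb E[(1+z^2)\nu^2]\ge P/2.
$$

**Step 2 (the background).** On each side of $z=0$, the function $F$ is homogeneous with Lipschitz constant $O(1)$. Integration by parts and Cauchy–Schwarz on the wedge give
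$$
|\mathbb E[FZ]|=\big|\mathbb E[z\nu\,(zF-\partial_zF)]\big|\le Ch^{3/2}\sqrt P.
$$

**Step 3 (other heavy neurons).** Put $\varphi(\xi)=\sum_{j\in A}c_jK(u_j,u_i+\xi)$. Near $\psi=0$, the non-bilinear term in (B.1) is a smooth function times $\big\|v/\|v\|-w/\|w\|\big\|^3$. It is smooth away from $\psi\in\{0,\pi\}$. Thus, for $v$ within a small multiple of $r$ from $A$ and for $\|\xi\|\le4h$,
$$
\|\nabla_v^l\nabla_\xi^kK(v,u_i+\xi)\|\le C_{k,l}\,r^{3-k-l}\qquad(k\ge3).
$$
Apply tameness of $A$ with a cutoff at scale $r$. This gives
$$
\|\nabla^k\varphi\|\le Cr^{3-k}\le Ch^{3-k}\qquad(3\le k\le N+1).
$$
The formula for $Z$ shows that $\mathbb E[f_AZ]=\Lambda(\tilde\varphi)$, where $\tilde\varphi=2\varphi-\xi^\top\nabla\varphi$. Moreover,
$$
\nabla^k\tilde\varphi=(2-k)\nabla^k\varphi-(\xi^\top\nabla)\nabla^k\varphi.
$$
The first term vanishes for $k=2$. Hence $\|\nabla^k\tilde\varphi\|\le Ch^{3-k}$ for $2\le k\le N$. Lemma C.1 gives $|\mathbb E[f_AZ]|\le Ch^{3/2}\sqrt P$.

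Together, the three steps give $\mathbb E[RZ]\ge P/2-Ch^{3/2}\sqrt P$. This is eventually non-negative, and (C.4) proves the lemma. ∎

Summing over terminal clusters and light neurons gives $\sum_jc_j\Phi(u_j)\ge-o(\ell)$. This contradicts (C.1) and proves Proposition 1. ∎

## D Limits of the flow

**Proof of Theorem 1.** By the conservation law, a bounded trajectory stays in a compact subset of $\Omega_+$. By (E2), it converges to a stationary point.

The time-one map of the flow is a $C^1$ self-map of $\Omega_+$ with invertible derivative. At a stationary point, that derivative is $\exp(-\nabla^2\mathcal L)$. By (E3), only a null set of initializations converges to strict saddles. Every other bounded trajectory converges to an SOSP, to which Theorem 2 applies. For $\alpha=0$, Proposition 1 shows that all trajectories are bounded. ∎

**Proof of Theorem 3.** To classify SOSPs, whiten the input and put $z=\theta_\star^\top x$. By Theorem 2, part 2(c), the residual at an SOSP has the form $R=A\sigma(z)+A'\sigma(-z)$. With $\psi_j=\angle(u_j,\theta_\star)$, Lemma B.2 and (B.2) give
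$$
\big(A(\pi-\psi_j)-A'\psi_j\big)\theta_\star+(A+A')\sin\psi_j\,u_j=0.
$$
If $0<\psi_j<\pi$, this forces $A=A'=0$. If $\psi_j=0$, it forces $A=0$. If $\psi_j=\pi$, it forces $A'=0$.

Thus $R\ne0$ requires all neurons to lie at one pole, with zero residual on their active half-space. Such a point is collapsed.

If the limiting loss is positive, Proposition 1 shows that the trajectory is bounded. Outside a null set, it then converges to an SOSP, which must be collapsed.

For sharpness, take a collapsed point in $\Omega_+$ with all $a_j>0$. Nearby networks are non-negative, so their loss is at least $\frac12\mathbb E[y^2\mathbf 1_{y<0}]=\mathbb E[y^2]/4$. The point is therefore a local minimum. The Łojasiewicz inequality makes it Lyapunov stable (Absil & Kurdyka, 2006). So there are open sets of initializations with loss arbitrarily close to $\mathbb E[y^2]/4$ whose loss never falls below it. ∎

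## E Random initialization

We prove Corollary 1. Constants in this appendix are universal. A Gaussian tail bound gives
$$
\Pr(|a_j|\ge\|w_j\|)\le\mathbb E\,e^{-\|w_j\|^2/(2\rho_a^2)}=(1+\rho_w^2/\rho_a^2)^{-d/2}.
$$
This accounts for the last term in the failure probability. The initialization has a density, so by Theorem 3 it suffices to show that the loss falls below $\beta^2/4$.

**A reference trajectory.** Put $z=\theta_\star^\top x$ and $S=m(\rho_a^2+\rho_w^2)$. Let $\mathcal A$ act on each neuron by $(a,w)\mapsto(\theta_\star^\top w,a\theta_\star)$, so $\|\mathcal A\|\le1$. Define
$$
\Psi^\circ=e^{\tau\mathcal A}\Psi(0),\qquad\bar\beta=\tfrac S4\sinh2\tau,\qquad\dot\tau=\tfrac12(\beta-\bar\beta),\qquad\tau(0)=0.
$$
Stop at the time $T$ when $\bar\beta=0.9\beta$, and put $Y=Se^{2\tau}$. On $[0,T]$,
$$
Y\asymp S+\bar\beta,\qquad\frac{d\bar\beta}{dt}\asymp\beta Y,\qquad\int_0^TY\,dt\le C.\tag{E.1}
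$$

Each reference neuron is a centered Gaussian vector. Its even contribution therefore has mean zero, and a covariance computation gives $\mathbb E_{\rm init}f_{\Psi^\circ}=\bar\beta z$. For $\zeta=f_{\Psi^\circ}-\bar\beta z$, independence gives
$$
\mathbb E_{\rm init}\|\zeta\|_2^2\le Cm(\rho_a^2+\rho_w^2\sinh^2\tau)\,\rho_w^2(d+\sinh^2\tau)\le C\Big(md\rho_a^2\rho_w^2+\frac dm\bar\beta^2\Big).
$$

Set $\epsilon^2=d/m+md\rho_a^2\rho_w^2/\beta^2$ and $\vartheta=\min(1,\beta/S)$. Since $md\rho_a^2\rho_w^2\le S^2d/m$, the last bound is at most $C\epsilon^2\min(Y,\beta)^2\le C\epsilon^2\vartheta^2Y^2$.

By (E.1) and the inequalities of Markov and Chebyshev, with probability at least $1-\delta$,
$$
\int_0^T\frac{2\|\zeta\|_2^2}{Y}\,dt\le E_0:=\frac{C\epsilon^2\vartheta^2}{\delta},\qquad\sum_j\big(a_j(0)^2+(\theta_\star^\top w_j(0))^2\big)\le2S.
$$
Work on this event, with $\Psi(0)\in\Omega_+$. Then $\|a^\circ\|^2\le2Y$ and $|a_j^\circ|<\|w_j^\circ\|$ throughout.

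**Tracking the reference.** Let $\Delta=\Psi-\Psi^\circ$ and $G=f_\Psi-\bar\beta z$. Let $J$ be the derivative of $\Psi\mapsto f_\Psi$ at the current point. Since $J^*z=\frac12\mathcal A\Psi$,
$$
\dot\Delta=\dot\tau\mathcal A\Delta-J^*G.
$$
Write $J\Delta=G-\zeta+q$. The remainder is
$$
q=\sum_j\Big\{a_j^\circ\big[\sigma'(w_j^{\circ\top}x)-\sigma'(w_j^\top x)\big]w_j^{\circ\top}x+\Delta a_j\,\sigma'(w_j^\top x)\,\Delta w_j^\top x\Big\}.
$$
The gates in the first term disagree on a wedge of angle at most $C\|\Delta w_j\|/\|w_j^\circ\|$. That term therefore has $L^2$ norm at most $C|a_j^\circ|^{1/2}\|\Delta w_j\|^{3/2}$. Hölder's inequality gives
$$
\|q\|_2^2\le C\big(\sqrt Y\|\Delta\|^3+\|\Delta\|^4\big).
$$
The equation for $\Delta$ also gives
$$
\frac d{dt}\|\Delta\|^2+\|G\|_2^2\le2\dot\tau\|\Delta\|^2+2\|\zeta\|_2^2+2\|q\|_2^2.
$$
Thus $\eta=\|\Delta\|^2/Y$ satisfies $\eta(0)=0$ and
$$
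\dot\eta+\frac{\|G\|_2^2}{Y}\le\frac{2\|\zeta\|_2^2}{Y}+CY(\eta^{3/2}+\eta^2).
$$
The hypotheses make $E_0$ smaller than any prescribed universal constant. As long as $\eta\le2E_0$, the right side integrates to at most $E_0+CE_0^{3/2}<2E_0$. Hence $\eta<2E_0$ on $[0,T]$, and $\int_0^T\|G\|_2^2/Y\,dt\le2E_0$.

**Crossing the threshold.** By (E.1), the interval on which $\bar\beta\in[0.8\beta,0.9\beta]$ satisfies
$$
\int\frac{dt}{Y}\asymp(S+\beta)^{-2}\asymp\frac{\vartheta^2}{\beta^2}.
$$
At some time in this interval, therefore, $\|G\|_2^2\le C\epsilon^2\beta^2/\delta\le\beta^2/25$. At that time $\|R\|_2\le\|G\|_2+(\beta-\bar\beta)\le0.4\beta$. So $\mathcal L<\beta^2/4$, and Theorem 3 completes the proof. ∎
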